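# The Limits of Off-line Planning in Hybrid Spectrum Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid spectrum market of Gao, Shou, Chen, and Huang, a regulator computes a policy off-line, with no limit on time, and then allocates each idle spectrum on-line in polynomial time. We study how much welfare this design must lose when $n$ users have independent valuations and the conflict graph is arbitrary and known in advance. We first construct markets in which every greedy mechanism with precomputed user indices loses a factor $\Omega((\log n/\log\log n)^2)$. This bound is unconditional and covers all shadow prices, reserve prices, and priorities. We then consider arbitrary on-line rules of polynomial size. If exponentially secure one-way permutations exist, these rules lose a factor $\Omega(\log n/(\log\log n)^4)$ on some markets. Under a strong quantitative form of keyless multi-collision resistance, the loss is $(\log n)^{2-o(1)}$. The exponent 2 cannot be increased, because priority lists with posted prices lose only $O(\log^2 n/\log\log n)$.

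## 1. Introduction

### 1.1. Background and Motivations

Secondary spectrum markets let unlicensed users buy idle channels. Users who do not interfere can share a channel, so efficient allocation is a maximum weight independent set (MWIS) problem in a conflict graph. A new instance must be solved in every time slot.

Gao et al. (2016) divide this work into two stages. The off-line stage knows the graph and the valuation distributions, and it may solve MWIS problems exactly. It produces shadow prices for the futures contracts. The on-line stage adjusts the bids by these prices and, in its polynomial-time version, allocates greedily. Their welfare analysis treats the accuracy of the on-line MWIS algorithm as a parameter. With mean accuracy at least one half, their simulations retain about 70% of the optimum or more.

This leaves open what accuracy can be attained. The usual hardness of MWIS does not answer the question. The graph is available to an unlimited off-line computation, and the only new input is a sample from a known product distribution.

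### 1.2. Market Model and Problem Formulation

We keep this two-stage model and allow any conflict graph. The *ratio* of a mechanism is the optimal expected gain from allocation divided by the mechanism's expected gain. Greedy allocation by bid has ratio close to $n-1$ on a star whose center bids slightly more than each leaf. A little off-line planning repairs this example, which suggests the following problem.

**Problem 1.** *How small can off-line planning make the worst-case ratio, when the on-line stage is greedy, and when it is any computation of polynomial size?*

### 1.3. Solutions and Contributions

Table 1 lists our answers.

**Table 1. Worst-case ratios with independent valuations**

| On-line stage | Ratio | Hardness assumption | Result |
|---|---|---|---|
| Lottery over priority lists | $O(\log^2 n/\log\log n)$ | None | Theorem 1 |
| Any index mechanism | $\Omega((\log n/\log\log n)^2)$ | None | Theorem 2 |
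| Any polynomial-size rule | $\Omega(\log n/(\log\log n)^4)$ | Assumption 2 | Theorem 3 |
| Any polynomial-size rule | at least $(\log n)^{2-o(1)}$ | Assumption 3 | Theorem 4 |

The lower bounds are our main contributions.

- *Limit of greedy allocation.* We determine the best ratio of index mechanisms up to a factor $O(\log\log n)$. For spot markets with $h\le \ln n/(10\ln\ln n)$ distinct positive valuations, it is exactly of order $h\log n/\log\log n$.
- *Limit of efficient allocation.* Under Assumption 3, the best polynomial-size rule has ratio $(\log n)^{2-o(1)}$. Thus an arbitrary efficient algorithm improves on priority lists by at most a factor $(\log n)^{o(1)}$ in the worst case.
- *Source of the loss.* The hard markets have no contracts, and each valuation takes two values. The bounds hold even if the regulator observes all valuations, so they apply to every payment rule.

Section 2 reviews the literature, and Section 3 gives the model. Section 4 presents the benchmark upper bound. Sections 5 and 6 present the lower bounds, and Section 7 concludes. The proofs are in the Appendix.

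## 2. Literature Review

### 2.1. Greedy and Sequential Allocation

Borodin and Lucier (2010) prove lower bounds for truthful greedy auctions with worst-case bids. Göbel et al. (2014) study on-line independent sets with random inputs, with guarantees that depend on the inductive independence number.

For arbitrary downward-closed constraints, the disjoint-groups example of Babaioff et al. (2007) forces sequential selection to lose $\Omega(\log n/\log\log n)$. Rubinstein (2016) gives polylogarithmic guarantees. For adversarial arrival order, Rubinstein and Singla (2026) prove a lower bound of $\Omega((\log n/\log\log n)^2)$, and Zhang (2026) obtains the tight order $\log^2 n/\log\log n$. Both constructions make the small valuations arrive first. If the algorithm chooses the order and has unlimited on-line computation, Zhang shows that the ratio falls to $\Theta(\log n/\log\log n)$.

Our regulator does choose the order, so the second logarithm needs a different cause. We borrow the disjoint groups from Babaioff et al. From Rubinstein and Singla we borrow the use of layers of equal total value, and the accounting at the deepest well-used layer. Lemma 1 has the form of Zhang's exponential-moment bound for adaptive algorithms. We prove that on a graph a fixed list satisfies it.

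### 2.2. Hardness with Preprocessing

MWIS is NP-hard to approximate within $n^{1-\varepsilon}$ (Zuckerman 2007). Gamarnik et al. (2014) prove hardness with random weights when the graph is part of the input. Feige and Jozeph (2012) allow unlimited preprocessing of a constraint graph, but the remaining input is adversarial. We allow preprocessing and independent random weights together, and we know of no earlier published lower bound for MWIS in this setting.

Section 6 uses consistency graphs (Feige et al. 1996), dispersers (Zuckerman 2007), assignment testers (Dinur 2007), and low-degree extensions (Babai et al. 1991). The row and column checks follow verifiable secret sharing (Ben-Or et al. 1988), and the use of square-root-size views follows Aaronson et al. (2014).

## 3. System Model

### 3.1. Market and Welfare

There are $n$ users, of whom $N$ hold soft contracts. Allocating an idle spectrum to user $i$ raises welfare by a *weight* $w_i\ge0$. For a spot user, this is the valuation. For a contract user, it is $\tau_i\widehat P_i+(1-\tau_i)u_i$ in the notation of Gao et al., a weighted sum of the avoided penalty and the valuation.

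**Assumption 1.** *The conflict graph is fixed and known. The weights are independent, with known distributions and finite means.*

We use Assumption 1 throughout. Up to scaling and an additive constant, the expected spectrum efficiency problem of Gao et al. is to choose a possibly random independent set $I(w)$ attaining
$$\mathrm{OPT}=\max\ \mathbb E\sum_{i\in I(w)}w_i\quad\text{subject to}\quad \Pr[i\in I(w)]\le d_i\ \text{ for each contract user } i.$$
Here $d_i>0$ is the demand per idle spectrum. We call $\sum_{i\in I}w_i$ the *gain*. In a *spot market*, $N=0$ and gain equals welfare. A user with positive weight is *active*.

### 3.2. On-line Mechanisms

**Definition 1 (Index Mechanism).** Each user has an index $\varphi_i(w_i)\in\mathbb R\cup\{-\infty\}$. Users with finite index are *eligible*. They are scanned by decreasing index, with ties broken in a fixed order, and each is accepted unless a neighbor has been accepted. The functions $\varphi_i$ are arbitrary and may be drawn at random, independently of the weights.

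The greedy allocation of Gao et al. is an index mechanism. So is a *list mechanism*, which scans the users in a fixed order and accepts each unblocked user whose weight reaches a personal threshold. Posting the thresholds as prices makes a list mechanism truthful for each spectrum.

**Definition 2 (On-line Rule).** An on-line rule is a randomized Boolean circuit that reads all weights and outputs an independent set. The circuit may depend on the market in any way.

In our hard markets, its input is one activity bit per user.

### 3.3. Hardness Assumptions

The next two assumptions are used only in Section 6.

**Assumption 2 (One-way Permutations).** *There are $\delta>0$ and permutations $f_\nu$ of $\{0,1\}^\nu$ with polynomial-size circuits such that, for all large $\nu$, no randomized circuit of size $2^{\delta\nu}$ inverts $f_\nu$ on a uniform input with probability at least $2^{-\delta\nu}$.*

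**Assumption 3 (Keyless Multi-collision Resistance).** *There are $\delta>0$, an integer $C$, and functions $F_\kappa:\{0,1\}^{2\kappa}\to\{0,1\}^\kappa$ with circuits of size $\kappa^{1+o(1)}$ such that the following holds for all large $\kappa$ and all $\zeta\ge\kappa$. No randomized program of length at most $\zeta$, running in time $2^{\kappa^{1/2+\delta}}$, outputs $\zeta^C$ distinct inputs with a common image with probability at least $1/2$.*

Assumption 3 says that a program cannot find many more colliding inputs than it can store. The notion is due to Bitansky et al. (2018). Our version is stronger than their basic one, since it requires nearly linear circuits and security for the stated running time.

## 4. An Off-line Benchmark Policy

We first show what planning can achieve. For $n\ge2$, let
$$K_n=\frac{3\ln n+2}{\ln(1+\ln n)}.$$

**Lemma 1.** *In a spot market with weights in $\{0,1\}$, some list mechanism with threshold 1 has ratio at most $K_n$.*

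A standard threshold argument and shadow prices extend this to general markets.

**Theorem 1 (Benchmark).**

*(a) If the weights in a spot market take at most $h$ distinct positive values in total, some list mechanism has ratio at most $hK_n$.*

*(b) In every hybrid market, some lottery over at most $N+1$ list mechanisms satisfies the contract constraints and has ratio at most $K_n\ln(2n)+4$.*

A list mechanism takes $O(n^2)$ operations per spectrum. We make no claim about the off-line running time.

## 5. Welfare Loss of Index Mechanisms

### 5.1. A Recursive Market

Fix an integer $k\ge160$, and put $B=k^4$ and $p=k^{-5}$. We use $k^{5k}$ *groups*. Each group $P$ has a codeword $(P_1,\dots,P_B)$ with $P_b\in\{0,1\}^2$. We require that any ten groups show all four patterns in at least $B/2$ positions.

Random codewords have this property with positive probability. Ten groups miss a pattern in a given position with probability at most $4(3/4)^{10}<1/4$. Hoeffding's inequality and a union bound therefore give failure probability at most $k^{50k}e^{-B/8}<1$.

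Let $\mathcal H_0$ be the empty market. We build $\mathcal H_j$ as follows.

- *Root users.* Each group has $k$ users. Each has weight 1 with probability $p$, and weight 0 otherwise. Users in different groups conflict.
- *Copies.* For each *block* $b\le B$, *side* $c\in\{1,2\}$, and *label* $\sigma\in\{0,1\}^2$, add an independent copy $(b,c,\sigma)$ of $\mathcal H_{j-1}$, with weights divided by $2B$.
- *Conflicts.* Join two copies completely if they have the same block and different labels. Join copy $(b,c,\sigma)$ completely to group $P$ if $\sigma_c\ne(P_b)_c$.

An independent set uses at most one group and at most $2B$ copies, so its gain is at most $jk$. An optimizer can choose a fully active group $P$ and then use both copies with label $P_b$ in every block.

### 5.2. The Lower Bound

An index mechanism has difficulty coordinating these choices. The first accepted user in a block fixes both bits of the label, although its conflicts with the root test only one.

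**Lemma 2.** *Run an index mechanism with fixed index functions on $\mathcal H_j$. With probability at least $1-10kp$, one of the following holds:*

*(a) the root users contribute no gain;*

*(b) the root users contribute gain 1, and at most $\frac{39}{40}\cdot 2B$ copies are used.*

Intuitively, one unit of gain at the root costs a fixed fraction of everything below it. The mechanism's gain therefore stays bounded as levels are added, while the optimum grows by $\Omega(k)$ per level.

**Theorem 2 (Index Mechanisms).** *Let $n$ be large, $k=\lfloor\ln n/(10\ln\ln n)\rfloor$, and $1\le h\le k$. There is a spot market with $n$ users and $h$ distinct positive weights in which every index mechanism has ratio at least $kh/67$.*

Taking $h=k$ gives the bound in Table 1. For every $h\le k$, Theorem 2 matches Theorem 1(a) up to a constant.

## 6. Welfare Loss of Polynomial-Size Rules

Dynamic programming solves $\mathcal H_h$ exactly, so general rules require different markets. We arrange that serving many low-weight users reveals a certificate for the choices made among the high-weight users. Certificates exist for all choices, but they are hard to find.

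### 6.1. Audit Trees

We use two published tools.

- *Codes* (Spielman 1996). There are binary codes $\mathrm{Enc}$ of linear length and constant relative distance, with polynomial-time encoding and decoding from a constant fraction of errors.
- *Assignment testers* (Dinur 2007, Section 9). There are a constant $\varepsilon_0>0$ and a fixed alphabet with the following property. Every Boolean circuit $\Phi$ has a polynomial-size system $\Psi$ of two-variable constraints on its Boolean inputs and on auxiliary variables over that alphabet. Every accepted input extends to a satisfying assignment. An assignment whose input has relative distance $\eta$ from the accepted inputs violates at least an $\varepsilon_0\eta$ fraction of the constraints.

Fix integers $2\le h\le L$ and a satisfiable circuit $\Phi(z,y)$, where $z$ consists of $h$ blocks of $\beta$ bits. Let $\Psi$ have $M$ constraints, and now put $B=hM$.

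Choose samples $J_1,\dots,J_B$ of $L$ constraints each, so that every set of constraints of density at least $\ln(8h)/L$ is disjoint from fewer than $M$ samples. Independent uniform samples fail with probability at most $2^M\binom{hM}{M}(8h)^{-M}\le(2e/8)^M<1$, so such a choice exists.

Take a complete $B$-ary tree with depths $0,\dots,h-1$. Each node has $\beta$ Boolean variables, its *public bits*. Each internal node $u$ has a copy $\Psi_u$ of $\Psi$. The initial blocks of $z$ in this copy are the public bits of the nodes from the root to $u$, inclusive. Its other variables are new.

A *ticket* at the $j$th child of $u$ is an assignment to the variables of $J_j$ in $\Psi_u$ that satisfies $J_j$. The root has one empty ticket. Every node has between 1 and $2^{O(L)}$ tickets.

A user at node $v$ will specify a ticket at $v$ and values for some public bits of $v$. Two users conflict exactly when they give different values to a variable. A user at depth $j$ has weight $B^{-j}$ with probability $p$, and weight 0 otherwise.

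We discard inactive users from the output of any rule. Let $k_v$ be the number of remaining users at $v$. These users define a partial assignment, which we complete with default values. Call $u$ *busy* if at least $M$ of its children have $k_v>0$. The *audited part* of a root-to-leaf path runs from the root to its deepest busy node. It is empty if the path has no busy node.

**Lemma 3.**

*(a) If $u$ is busy, the input of $\Psi_u$ has relative distance $O(\log h/L)$ from an accepted input.*

*(b) If $k_v\le t$ for all $v$, and $\sum k_v\le t'$ on the audited part of every path, then the gain is at most $t'+2t$.*

### 6.2. A Nearly Logarithmic Bound

For large $L$, put $\ell=\lceil\log_2L\rceil$, $h=\lfloor L/\ell^2\rfloor$, $\nu=\ell^2L$, and $p=2^{-\ell L}$. A *word* is a string of $\ell L$ bits. The circuit $\Phi$ accepts $(z,y)$ if:

- the blocks of $z$ encode words $\omega_1,\dots,\omega_h$; and
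- $y$ encodes the list of $f_\nu^{-1}(\omega_{j_1}\cdots\omega_{j_\ell})$ over all $j_1<\dots<j_\ell$.

We pad messages so that all $h+1$ codewords have the same length $\beta$. The circuit verifies the preimages by applying $f_\nu$, so it has size $2^{O(\ell^2)}$.

Each node has one user for each ticket and each word $\omega$. This user sets the node's public bits to $\mathrm{Enc}(\omega)$.

**Theorem 3.** *Under Assumption 2, for every constant $a$ and all large $L$, every on-line rule of size $n^a$ has ratio $\Omega(\log n/(\log\log n)^4)$ in this spot market.*

### 6.3. The Tight Exponent

To obtain a second logarithm, we make each node hard by itself. Let $\mathcal X_\kappa$ be a largest fiber of the function $F_\kappa$ in Assumption 3, so that $|\mathcal X_\kappa|\ge2^\kappa$. We encode its elements as square tables. Degrees below are total degrees.

**Lemma 4 (Tables).** *For large $\kappa$, there are a field $\mathbb F$ of characteristic two and size $r=\kappa^{o(1)}$, a space $V=\mathbb F^\theta$ of size $q$ with $\sqrt\kappa\le q\le\kappa^{1/2+o(1)}$, and an integer $d\ge 1$ such that $dD\le r/16$ for $D=\lceil3\log_2q\rceil$. There are also distinct tables $T_x:V\times V\to\mathbb F^{O(1)}$ for $x\in\mathcal X_\kappa$, and sets of legal rows and legal columns at each $a\in V$, with these properties.*

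*(a) Legal rows and columns have degree at most $d$. All rows and columns of each $T_x$ are legal.*

*(b) Let $U\subseteq V$ with $|U|>q/16$. Suppose a legal row and a legal column are given at every point of $U$, and they agree at all crossings. Then they all belong to one table $T_x$, and $x$ can be computed in time polynomial in $\kappa$.*

Let $m$ be the largest power of two not exceeding $\kappa/\log_2\kappa$. A curve $\gamma:\mathbb F\to V$ is *$U$-heavy* if $\gamma(\tau)\in U$ for at least $r/4$ values of $\tau$.

**Lemma 5 (Curves).** *There are curves $\gamma_1,\dots,\gamma_m$ of degree at most $D$ such that, whenever $|U|\le q/16$, at most $2|U|$ of them are $U$-heavy.*

A *view* for curve $i$ assigns values to all cells in the rows and columns indexed by $\gamma_i(\mathbb F)$. These rows and columns must be legal. In addition, for each $b\in V$, the entries at $(\gamma_i(\tau),b)$ and at $(b,\gamma_i(\tau))$ must be polynomials in $\tau$ of degree at most $r/16$. Every $T_x$ restricts to a view for every curve.

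We now specify the audit tree, with $h=L=q$ and $p=1/m$.

- *Public bits.* Each node has a table and a $q^2$-bit *seal*, so $\beta=q^2\kappa^{o(1)}$. Give the node's $2^{O(q)}$ tickets seals at pairwise distance greater than $q^2/4$. The Gilbert–Varshamov bound allows this.
- *Users.* Each node has one user for each choice of a curve, a view for that curve, and a ticket. The user assigns the view, the ticket, and the ticket's seal.
- *Circuit.* Put $\kappa'=2h\beta+1$, and fix an affine map $A$ over $\mathbb F_2$ with $A(\mathcal X_{\kappa'})=\{0,1\}^{h\beta}$. The circuit accepts exactly the pairs $(Ax',\mathrm{Enc}(x'))$ with $x'\in\mathcal X_{\kappa'}$.

The map $A$ exists. By pairwise independence and Chebyshev's inequality, a random affine map misses some value with probability at most $2^{2h\beta-\kappa'}=1/2$.

Here $B=\kappa^{O(1)}$, and each curve has at most $r^{O(rq)}$ views. Also $n\ge B^{h-1}$. Hence
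$$q\le\log_2 n\le\kappa^{1/2+o(1)}.\tag{1}$$

An independent set contains at most one user per node and curve, and its users at one node share a ticket. If $k_v>q/8$, the curves used at $v$ cover more than $q/16$ points by Lemma 5. Lemma 4 then shows that all these views come from one $x\in\mathcal X_\kappa$. If $u$ is busy, Lemma 3(a) lets us decode its string $y$ to some $x'\in\mathcal X_{\kappa'}$. We say that the output *reveals* these elements.

**Lemma 6 (Short Lists).** *Under Assumption 3, for every constant $a$ and all large $\kappa$, each on-line rule of size $n^a$ has fixed sets $\Lambda\subseteq\mathcal X_\kappa$ and $\Lambda'\subseteq\mathcal X_{\kappa'}$ of size $n^{O(1)}$ that contain all revealed elements with probability at least $1-2/n$.*

Intuitively, the optimizer chooses among $2^\kappa$ tables at each node, while the rule chooses among polynomially many. On an audited path, one such choice must serve all levels at once.

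**Theorem 4 (Polynomial-Size Rules).** *Under Assumption 3, for every constant $a$ and all large $\kappa$, every on-line rule of size $n^a$ has ratio at least $(\log n)^{2-o(1)}$ in this spot market. The root alone is a market with $n_0\to\infty$ users and i.i.d. $\{0,1\}$ weights, in which every rule of size $n_0^a$ has ratio at least $(\log n_0)^{1-o(1)}$.*

By Theorem 1, both exponents are optimal.

## 7. Conclusion

With independent valuations and arbitrary conflict graphs, off-line planning reduces the worst-case loss of greedy allocation from linear to $(\log n)^{2-o(1)}$, and no choice of indices lowers the exponent. Under Assumption 3, no other polynomial-size rule lowers it either.

A factor $\log\log n$ remains between Theorems 1(b) and 2. We also do not know whether Assumption 2 alone gives exponent 2. Finally, our lower bounds concern general conflict graphs. They do not apply to disk graphs, where MWIS has an approximation scheme. They show that a constant guarantee must use some structure of the market beyond independence, unconditionally for index mechanisms and under either hardness assumption for polynomial-size rules.

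## Appendix

### A.1. Proof for Lemma 1

Number the users $1,\dots,n$, and let $p_v$ be the probability that $v$ is active. Let $g$ be the best expected gain of a list with threshold 1, and put $\lambda=\ln n$.

Fix an independent set $I$. Let $\tau(v)$ be the smallest neighbor of $v$ in $I$, or $\infty$ if there is none. List all users by decreasing $\tau$. Let $A$ be the accepted set, and let $Q$ be the set of users who are unblocked at their turn.

Whether $v\in Q$ is independent of the activity of $v$. Thus $\mathbb E\sum_{v\in Q}p_v=\mathbb E|A|\le g$, and we can fix an outcome with
$$2|A|+\sum_{v\in Q}p_v\le3g.$$
Call $R=\{(a,\tau(a)):a\in A\}$ the *record* of $I$. Call $v$ *open* if it has no neighbor in $I\cap\{1,\dots,v-1\}$ and no neighbor $a\in A$ with $\tau(a)>v$.

Every $v\in I$ is open, since each neighbor $a$ of $v$ has $\tau(a)\le v$. Every open $v$ lies in $Q$, since each user $a$ accepted before $v$ has $\tau(a)\ge\tau(v)>v$. Moreover, $R$ and $I\cap\{1,\dots,v-1\}$ determine whether $v$ is open.

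For a fixed record $R$, generate a random set by scanning $v=1,\dots,n$ and including each open $v$ with probability $\lambda p_v/(1+\lambda p_v)$. A set $I$ with record $R$ is generated with probability
$$\frac{\prod_{v\in I}\lambda p_v}{\prod_{v\text{ open}}(1+\lambda p_v)}\ \ge\ n^{2|R|-3g}\prod_{v\in I}\lambda p_v.$$
These probabilities sum to at most 1. Each $\tau(a)$ has at most $n$ possible values, so
$$Z:=\sum_I\prod_{v\in I}\lambda p_v\le n^{3g}\sum_Rn^{-2|R|}\le n^{3g}(1+1/n)^n\le e\,n^{3g}.$$

Let $\alpha$ be the size of a largest independent set of active users. Counting its subsets and applying Jensen's inequality gives $Z\ge\mathbb E(1+\lambda)^\alpha\ge(1+\lambda)^{\mathrm{OPT}}$. If $g\ge1/2$, this proves $\mathrm{OPT}\le K_ng$. If $g<1/2$, nobody is active with probability greater than $1/2$. Then $g\ge\frac12\sum_vp_v\ge\mathrm{OPT}/2$, which suffices because $K_n\ge3$. ∎

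### A.2. Proof for Theorem 1

First consider a spot market. Let $g$ be the supremum of the expected gains of lists with a common positive threshold; we may assume $g>0$. Let $\mu(t)$ be the expected independence number of the users with $w_i\ge t$. Lemma 1 gives $t\mu(t)\le K_ng$. Summing over the $h$ positive values proves (a).

In general, $\mathrm{OPT}\le\int_0^\infty\mu(t)\,dt$. The range $t\le g/n$ contributes at most $g$, and the range $[g/n,2g]$ contributes at most $K_ng\ln(2n)$.

A list with threshold $2g$ earns at most $g$, so $\Pr[\max_iw_i\ge2g]\le1/2$. Conditional on any weight at least $2g$, a user is therefore accepted by this list with probability at least $1/2$. Hence the range $t\ge2g$ contributes at most $\sum_i\mathbb E[w_i\mathbf 1_{w_i\ge2g}]\le2g$. Thus $\mathrm{OPT}\le\Gamma g$, where $\Gamma=K_n\ln(2n)+3$.

Now allow contracts. Let $W$ be the supremum of the expected gains of finite lotteries over lists that satisfy the contract constraints. The empty list is strictly feasible. Lagrange duality therefore gives prices $\lambda_i\ge0$, equal to zero for spot users, such that
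$$W=\sum_i\lambda_id_i+\sup_{\text{lists}}\mathbb E\sum_{i\text{ accepted}}(w_i-\lambda_i).$$
The spot market with weights $(w_i-\lambda_i)^+$ has optimum at least $\mathrm{OPT}-\sum_i\lambda_id_i$. Applying the spot bound to it gives $W\ge\mathrm{OPT}/\Gamma$. Some finite lottery therefore has ratio at most $\Gamma+1$. Optimizing its probabilities is a linear program with $N+1$ constraints, so $N+1$ lists suffice. ∎

### A.3. Proof for Lemma 2

Condition on all weights in the copies.

Suppose the first eligible user of block $b$ lies in copy $(b,c,\sigma)$. Let $\pi_b$ agree with $\sigma$ in coordinate $c$ and differ in the other coordinate. If the block has no eligible user, choose $\pi_b$ arbitrarily.

If the mechanism uses a group $P$ with $P_b=\pi_b$, it uses at most one copy in block $b$. Indeed, the block's first eligible user does not conflict with $P$, and no other group is used, so this user is accepted. This excludes all other labels. The remaining copy $(b,3-c,\sigma)$ conflicts with $P$.

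Call $P$ *lucky* if $P_b=\pi_b$ for fewer than $B/20$ blocks. Any ten groups have at least $B/2$ such matches in total, so at most nine groups are lucky. The probability that a lucky group has an active user is at most $9kp$.

Next, consider the run with all root users removed. Call a root user *live* if it is eligible and no neighbor is accepted in that run before its position in the scan. Given our conditioning, this depends only on its own weight. The first live user $i^*$, if there is one, is the first root user accepted in the real run.

For a root user $i$, let $E_i$ be the event that the first live user other than $i$ belongs to the group of $i$. This event is independent of $w_i$. At most $k$ of these events occur together, since $E_i$ can hold only in the group of $i^*$. Also, $E_i$ holds for every $i\ne i^*$ in that group. The probability that one of these users is active is thus at most $p\sum_i\Pr[E_i]\le kp$.

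Outside the two exceptional events, the root gain is at most 1. If it equals 1, the chosen group is not lucky, and at most $2B-B/20$ copies are used. ∎

### A.4. Proof for Theorem 2

By conditioning, we may fix the index functions. Let $Y_j$ be the gain on $\mathcal H_j$, and put $\varepsilon=1/(8k^3)$. We show by induction that, for all index functions and all $j\le k$,
$$\Pr[Y_j>40+j/k]\le\varepsilon.$$
The case $j=0$ is trivial.

Every user outside a copy is adjacent to all of the copy or to none of it. If the copy's first eligible user is blocked, the whole copy is blocked. If that user is accepted, no outside neighbor is ever accepted. A used copy therefore contributes exactly its gain in isolation.

Put $c=40+(j-1)/k$. Call a copy *exceptional* if its unscaled gain in isolation exceeds $c$. These events are independent, and their expected number is at most $8B\varepsilon=k$. By Chernoff's bound, there are at most $2k$ exceptional copies, except with probability $e^{-k/3}\le\varepsilon/2$. They then contribute at most $2k\cdot k^2/(2B)=1/k$.

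Since $10kp\le\varepsilon/2$, Lemma 2 gives, with probability at least $1-\varepsilon$,
$$Y_j\le\max\{c,\ 1+\tfrac{39}{40}c\}+1/k=c+1/k.$$
This completes the induction. Hence $\mathbb EY_h\le41+\varepsilon k^2\le42$.

Some root group is fully active with probability at least $1-1/e$. Choose such a group $P$ if possible, and an arbitrary group otherwise. Recurse in the $2B$ copies $(b,c,P_b)$, whose weights are independent of this choice. This gives $\mathrm{OPT}\ge(1-1/e)kh$, so the ratio is at least $kh/67$.

Finally, $\mathcal H_h$ has at most $2k^{5k+1}(8k^4)^{h-1}\le k^{10k}\le n$ users. Add isolated users of weight zero to reach $n$. ∎

### A.5. Proof for Lemma 3

(a) The violated constraints of $\Psi_u$ are disjoint from the samples of at least $M$ children. Their density is therefore less than $\ln(8h)/L$. Apply the soundness of the assignment tester.

(b) The gain equals the expectation of $\sum k_v$ along a uniform root-to-leaf path. The audited part contributes at most $t'$, and the first node outside it contributes at most $t$. Every later node has a parent that is not busy. At each depth, the probability of reaching a node with $k_v>0$ and such a parent is at most $1/h$. These nodes contribute at most $t$ in expectation. ∎

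### A.6. Proof for Theorem 3

The tree has at most $B^h=2^{O(L)}$ nodes, so $\log n=\Theta(\ell L)$. Distinct users at a node conflict, so $k_v\le1$.

*The optimum.* Proceed from the root downward. Given a node's ticket, some word has an active user with probability at least $1-1/e$. Choose such a word if possible, and any word otherwise. Since $f_\nu$ is onto, the words on the path extend to an accepted input. Fix a satisfying assignment of the node's constraint system, which gives each child a ticket. That ticket is independent of the activity at the child. Hence $\mathrm{OPT}\ge(1-1/e)h$.

*The rule.* Call an $\ell$-tuple of output users, ordered by depth, *solved* if all its members lie at or above one busy node $u$. By Lemma 3(a), the input of $\Psi_u$ differs from an accepted input in $O(h\beta\log h/L)=o(\beta)$ bits. That accepted input therefore contains the words of the tuple. Decoding $y$ yields the preimage of their concatenation.

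If no tuple is solved, Lemma 3(b) bounds the gain by $\ell+1$. The gain never exceeds $h$. Suppose the expected gain is at least $\ell+2$. Then a solved tuple exists with probability at least $1/h$.

We invert $f_\nu$ as follows. Split the uniform challenge into $\ell$ words. Guess $\ell$ nodes and a ticket at each, so that every choice has probability at least $2^{-O(\ell L)}$. The words and guesses specify $\ell$ users. Make them active, sample all other weights, and run the rule. Decode $y$ at every busy node and test the resulting candidates.

For fixed guesses, each tuple of words occurs with probability $p^\ell$. Making its users active is conditioning on an event of probability $p^\ell$, and solved tuples are always active. The success probability is thus at least
$$2^{-O(\ell L)}\sum_{\text{tuples}}p^\ell\,\frac{\Pr[\text{the tuple is solved}]}{p^\ell}\ \ge\ \frac{2^{-O(\ell L)}}h=2^{-o(\nu)}.$$
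With the market hard-wired, the inverter has size $n^{O(1)}=2^{o(\nu)}$. This contradicts Assumption 2. The ratio is therefore $\Omega(h/\ell)=\Omega(\log n/(\log\log n)^4)$. ∎

### A.7. Proof for Lemma 4

*Parameters.* The set $\mathcal X_\kappa$ is recognized by a circuit of $\kappa^{1+o(1)}$ two-input NAND gates. At a constant cost in size, we may assume that each wire belongs to between one and three gates. Let $s$ be the square root of the number of wires, rounded up. Put
$$\theta=\lceil\sqrt{\log_2s}\rceil,\qquad s_0=\lceil(9s)^{1/\theta}\rceil,\qquad d=3\theta s_0.$$
Let $r$ be the least power of two that is at least $d(\log_2s)^2$. Then $9s\le q\le9s(12\theta\log_2^2s)^\theta=s^{1+o(1)}$, and the stated parameter bounds follow. Fix $H\subseteq\mathbb F$ of size $s_0$, and put $V_0=H^\theta$.

*Layout.* Partition the wires into at most $s$ columns of at most $s$ wires each. A gate shares a column with fewer than $9s$ other gates. We can therefore color the gates with $9s$ colors so that gates of one color touch disjoint columns. The colors are the rows. Index rows and columns by $V_0$, leaving extra ones empty.

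Cell $(a,b)$ has three variables. They hold the wire values of the gate of color $a$ that touches column $b$, or zeros if there is no such gate. The *row equations* require that:

- empty cells are zero;
- other cells are Boolean and satisfy their gate, with output 1 at the final gate;
- cells of the same gate agree.

The *column equations* of column $b$ require that all its copies of each wire of column $b$ agree. Solutions of these equations correspond bijectively to $\mathcal X_\kappa$.

We can attach $O(1)$ equations of degree at most two to each cell. Write the row equations as $Q(a,b;\xi)=0$, where $\xi$ is the content of row $a$. Write the column equations as $Q'(a,b;\xi)=0$, where $\xi$ is the content of column $b$.

*Tables.* Call a polynomial *small* if its degree in each variable is less than $s_0$. Extend the coefficients of $Q$ and $Q'$ to small polynomials in $(a,b)$. For a small $X:V\times V\to\mathbb F^3$, define
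$$Y_X(a,b)=Q\big(a,b;X(a,\cdot)|_{V_0}\big),\qquad Z_X(a,b)=Q'\big(a,b;X(\cdot,b)|_{V_0}\big).$$
Both have degree at most $d$ in $a$ and at most $d$ in $b$. Let $T_x=(X,Y_X,Z_X)$, where $X$ is the small extension of the solution for $x$.

A row $(X,Y,Z)$ at $a$ is *legal* if it has degree at most $d$, $X$ is small, $Y=Q(a,\cdot\,;X|_{V_0})$, and $Z$ vanishes on $V_0$. Legal columns are defined symmetrically, using $Q'$ and exchanging $Y$ and $Z$.

In $T_x$, for $b\in V_0$, the polynomial $Z_X(\cdot,b)$ is small and vanishes on $V_0$, so it is zero. The same holds for $Y_X(a,\cdot)$ with $a\in V_0$. This proves (a).

*Decoding.* By the Schwartz–Zippel lemma, values on $U$ determine a polynomial of degree at most $d$. Choose $U_0\subseteq U$ so that restriction to $U_0$ is a bijection from the small polynomials on $V$ to the functions on $U_0$. Interpolate a small $X$ on $V\times V$ from the given rows at $U_0$.

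The first part of each given column agrees with $X$ on $U_0$, and hence everywhere. The first part of each given row then agrees with $X$ on $U$, and hence everywhere.

By legality, the given rows have second part $Y_X$. The second part of each given column agrees with $Y_X$ on $U$, and hence everywhere. Column legality now shows that $Y_X$ vanishes on $V_0\times U$, and therefore on $V_0\times V$. Thus the row equations hold. The symmetric argument treats $Z_X$ and the column equations. Reading the input wires from $X$ gives $x$, and all steps are linear algebra of polynomial size. ∎

### A.8. Proof for Lemma 5

Choose the curves independently and uniformly. Any $D$ values of a curve are independent and uniform. For $|U|\le q/16$, Markov's inequality applied to $D$-subsets of $\mathbb F$ gives
$$\Pr[\gamma\text{ is }U\text{-heavy}]\le16^{-D}\binom rD\Big/\binom{r/4}D\le2^{-D}\le q^{-3}.$$
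Since $m\le q^2$, a given set of size $j\ge1$ has at least $2j$ heavy curves with probability at most $(mq^{-3})^{2j}\le q^{-2j}$. There are at most $q^j$ such sets, and $\sum_{j\ge1}q^{-j}<1$. The empty set has no heavy curve. ∎

### A.9. Proof for Lemma 6

Consider a program that repeatedly samples the weights, runs the rule, and collects the revealed elements of $\mathcal X_\kappa$. It contains the market, the rule, and the decoders. Its length is at most some $\zeta=n^{O(1)}$, and we take $\zeta\ge\kappa'$. Put $K=\zeta^C$.

Suppose that for every set of fewer than $K$ elements, one run reveals an element outside the set with probability greater than $1/n$. Then collecting $K$ elements takes at most $nK$ runs in expectation. Thus $2nK$ runs suffice with probability at least $1/2$.

All collected elements have the same image under $F_\kappa$. By (1), the running time is $n^{O(1)}\le2^{\kappa^{1/2+\delta}}$. This contradicts Assumption 3, so a suitable $\Lambda$ exists. The same argument with $\kappa'\ge\kappa$ gives $\Lambda'$. ∎

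### A.10. Proof for Theorem 4

*Step 1: The optimum.* Fix a node and a ticket. Each $x\in\mathcal X_\kappa$ specifies $m$ compatible users. Let $Y$ be the largest number of active users in one of these sets.

Distinct elements share at most $q/8$ users. Otherwise, by Lemma 5, their tables would agree on more than $q/16$ rows, and hence everywhere. The expected number of fully active sets is at least $2^\kappa m^{-m}\ge1$. The second moment method therefore gives
$$\Pr[Y=m]\ge\frac1{1+m^{q/8}}\ge m^{-q}.$$
The activities for different curves are independent, and changing those for one curve changes $Y$ by at most 1. McDiarmid's inequality gives $m-\mathbb EY\le\sqrt{mq\ln m/2}=o(m)$.

Every $z$ extends to an accepted input. We can thus proceed downward as in A.6, choosing the best table at each node together with the seal of its ticket. For large $\kappa$,
$$\mathrm{OPT}\ge hm/2\ge\kappa^{3/2-o(1)}.\tag{2}$$

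*Step 2: Predicted users.* Fix a rule, and take $\Lambda,\Lambda'$ from Lemma 6. For an internal node $u$ and $x'\in\Lambda'$, the string $Ax'$ prescribes a table and a seal for each node from the root to $u$. A user at one of these nodes, with curve $\gamma_i$, is *predicted* by $(u,x')$ if:

- its seal is within distance $q^2/8$ of the prescribed seal; and
- for more than $3r/4$ values of $\tau$, its row and its column at $\gamma_i(\tau)$ each differ from the prescribed ones in fewer than $q/4$ cells.

At most one user per node and curve is predicted. Indeed, two such users have seals within distance $q^2/4$, so their tickets agree. For more than $r/2$ values of $\tau$, their rows at $\gamma_i(\tau)$ differ in fewer than $q/2$ cells. These rows have degree at most $r/16$, so they coincide. The same holds for their columns. The degree bound in $\tau$ then makes the two views equal.

*Step 3: A union bound.* Consider the following $n^{O(1)}$ sets of users, all fixed before the weights are drawn:

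- for each node, ticket, and $x\in\Lambda$, the $m$ users specified by $x$;
- for each internal node $u$ and $x'\in\Lambda'$, the users predicted by $(u,x')$.

Each set has at most $hm$ users, so it has at most $q$ active users in expectation. For an integer $t\ge6q$, it has at least $t$ active users with probability at most $(eq/t)^t\le2^{-t}$. By (1), we can choose $t=O(\log n)$, with $t\ge6q$, so that all these sets have at most $t$ active users with probability at least $1-1/n$.

Assume this event and the event in Lemma 6. Then $k_v\le t$ at every node, because either $k_v\le q/8$ or the output at $v$ lies in a set of the first kind.

*Step 4: Audited paths.* Let $u$ be busy, and let it reveal $x'\in\Lambda'$. By Lemma 3(a), the public bits from the root to $u$ differ from those prescribed by $Ax'$ in at most
$$\Delta=O(h\beta\log h/L)=q^2\kappa^{o(1)}$$
positions. We divide the output users on this path into three classes.

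First, at most $t$ of them are predicted by $(u,x')$.

Second, at most $8\Delta/q^2$ nodes have a seal farther than $q^2/8$ from the prescribed seal. These nodes hold at most $8t\Delta/q^2$ output users.

Third, for a node $v$, let $U_v$ be the set of indices whose row or column differs from the prescribed one in at least $q/4$ cells. Then $\sum_v|U_v|\le8\Delta/q$. Each remaining output user at $v$ has a $U_v$-heavy curve. If $|U_v|\le q/16$, Lemma 5 bounds their number by $2|U_v|$. Otherwise their number is at most $t$. In both cases it is at most $16t|U_v|/q$. This class therefore has at most $128t\Delta/q^2$ users.

Thus every audited part holds at most $t(1+136\Delta/q^2)=\kappa^{1/2+o(1)}$ output users.

*Step 5: The ratio.* By Lemma 3(b), the gain is at most $\kappa^{1/2+o(1)}$ with probability at least $1-3/n$. It never exceeds $hm$, so its expectation is also at most $\kappa^{1/2+o(1)}$. By (1) and (2), the ratio is at least
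$$\kappa^{1-o(1)}=(\log n)^{2-o(1)}.$$

Finally, the root alone has $n_0$ users, where $m\le n_0\le n$. Its optimum is at least $m/2$ by Step 1. A rule for the root is also a rule for the whole market, so Step 3 bounds its expected gain by $t+3m/n$. Its ratio is therefore at least $\kappa^{1/2-o(1)}\ge(\log n_0)^{1-o(1)}$. ∎
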